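\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{subsection}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}
\title{The Optimal Uniform Rate of Approximate Ultrametricity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{ultrametricity, Ghirlanda--Guerra identities, stability, Ruelle cascades}

\begin{abstract}
We determine how far from ultrametric a random measure on the unit ball of a Hilbert space can be if it satisfies every Ghirlanda--Guerra identity up to an error $\delta$ in total variation. In the worst case over overlap distributions, the violation of the ultrametric inequality, measured in the Ky Fan metric, has order exactly
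\[
\left(\frac{\log\log(1/\delta)}{\log(1/\delta)}\right)^2 .
\]
For measures on the unit sphere, this is also the optimal uniform accuracy of a decomposition into nested clusters with a fixed number of levels. A logarithmic lower bound persists when the overlap distribution is fixed to be the Parisi measure of the zero-field Sherrington--Kirkpatrick model at low temperature. The examples are truncated Ruelle cascades whose levels have been put in the wrong order.
\end{abstract}
\maketitle

\section{Introduction}

The Gibbs measure of a mean field spin glass was predicted in \cite{Mez84} to organize itself into a tree of pure states. Panchenko \cite{Pan13} proved that the underlying property, ultrametricity, is a consequence of the Ghirlanda--Guerra identities \cite{GG98}. A finite system satisfies these identities only approximately. Extending a construction of Talagrand \cite{Tal10}, Jagannath \cite{Jag17} showed that this is enough to decompose the measure into nested clusters, with errors that vanish as the system grows. One is then led to ask:
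\begin{quote}
``If the identities hold up to an error $\delta$, how accurate is the tree?''
\end{quote}

The quantitative results that we know of take a bound on the failure of ultrametricity as their input. In \cite[Section 1.2]{Jag17}, a rate of convergence $D(N)$ is assumed for certain probabilities, among them those of non-ultrametric triangles. The errors of the clusters are then bounded by a negative power of $\log\log\log(1/D(N))$. Finding $D(N)$ is singled out there as the main problem, and a power law is suggested. Chatterjee and Sloman \cite{CS21} built a tree for any bounded similarity function with small average violation. Yim \cite{Yim26} recently showed that the optimal error of such a tree is of the order of the square root of that violation.

In this paper we begin one step earlier, with the identities themselves, and answer the question up to a constant factor. A power law for the error in the identities does not yield a power law for ultrametricity. The optimal uniform rate is $(\log\log(1/\delta)/\log(1/\delta))^2$, and the obstruction lies near the root of the tree.

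Section \ref{sec:defs} defines the errors that we compare, and Section \ref{sec:main} states the results. The proofs are outlined in Section \ref{sec:outline}.

\subsection{Three Notions of Error}\label{sec:defs}
Let $\mu$ be a random probability measure on the unit ball of $\ell_2$. Given $\mu$, draw i.i.d.\ replicas $(\sigma^i)$ from it, and let $R_{ij}=(\sigma^i,\sigma^j)$. We write $R^n=(R_{ij})_{i\ne j\in[n]}$. The symbols $\prob$ and $\E$ refer to the joint law of $\mu$ and the replicas.

\begin{defn}
For a probability measure $\zeta$ on $[-1,1]$ and $n\geq1$, let
\begin{equation}\label{eq:GG}
\delta_n(\mu,\zeta)=\sup_f\Big|\E f(R^n,R_{1,n+1})-\frac1n\E\int f(R^n,t)\,\zeta(dt)-\frac1n\sum_{l=2}^n\E f(R^n,R_{1l})\Big|,
\end{equation}
where $f$ ranges over Borel functions with values in $[0,1]$. Let $\cG(\zeta,\delta)$ be the class of $\mu$ such that $\delta_n(\mu,\zeta)\le\delta$ for \emph{every} $n\ge1$, and let $\cG(\delta)=\bigcup_\zeta\cG(\zeta,\delta)$.
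\end{defn}

Thus $\delta_1$ is the total variation distance between $\zeta$ and the law of $R_{12}$. The exact Ghirlanda--Guerra identities say that every $\delta_n$ vanishes. We turn next to the geometry.

\begin{defn}
Let $V=(\min\{R_{13},R_{23}\}-R_{12})_+$. The \emph{defect} of $\mu$ and its \emph{defect at level $q$} are
\[
\Delta(\mu)=\inf\{\eps>0:\prob(V>\eps)\le\eps\},\qquad
T_\mu(q)=\prob\big(R_{12}<q\le\min\{R_{13},R_{23}\}\big).
\]
\end{defn}

The first quantity is the Ky Fan distance from $V$ to zero. The second is the limit, as the margin tends to zero, of one of the triangle probabilities that enter $D(N)$ in \cite{Jag17}. Finally, we use the following form of the hierarchical clustering of \cite{Jag17}, in which the errors are summed over the clusters and averaged over the disorder.

\begin{defn}
An \emph{$(a,b)$-clustering} of $\mu$ at levels $0<q_1<\dots<q_r\le1$ is a sequence of random finite Borel partitions $\cP_1,\dots,\cP_r$ of the ball, each refining the previous one, with the following property. For each $k$, the probability that
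\begin{enumerate}
\item $\sigma^1,\sigma^2$ lie in the same cell of $\cP_k$ and $R_{12}<q_k-a$, or
\item $\sigma^1,\sigma^2$ lie in different cells of $\cP_k$ and $R_{12}>q_k+a$
\end{enumerate}
is at most $b$. The partitions may use auxiliary randomness, and are independent of the replicas given $\mu$.
\end{defn}

\subsection{Statement of main results}\label{sec:main}
Throughout, we write
\[
L=\log(1/\delta),\qquad \lambda(\delta)=\Big(\frac{\log L}{L}\Big)^2 .
\]

\begin{thm}\label{thm:main}
There are absolute constants $\kappa,C>0$ such that, for all sufficiently small $\delta$,
\[
\kappa\lambda(\delta)\le\sup_{\mu\in\cG(\delta)}\Delta(\mu)\le C\lambda(\delta).
\]
The lower bound is achieved by a measure on the unit sphere whose overlaps take three values.
\end{thm}

For general similarity functions, passing from triangles to clusters costs a square root \cite{Yim26}. Here the order of the rate is unchanged.

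\begin{thm}\label{thm:clust}
There are absolute constants $\kappa,C>0$ such that the following hold for all sufficiently small $\delta$.
\begin{enumerate}
\item Every $\mu\in\cG(\delta)$ on the unit sphere has a $(C\lambda(\delta),Cr\lambda(\delta))$-clustering at any $r$ levels.
\item There is a $\mu\in\cG(\delta)$ on the unit sphere, and a single level, at which $\mu$ has no $(\kappa\lambda(\delta),\kappa\lambda(\delta))$-clustering.
\end{enumerate}
\end{thm}

In these lower bounds the overlap distribution, and the level, depend on $\delta$. The next theorem describes what remains when they are fixed.

\begin{thm}\label{thm:fixed}
Let $\zeta$ be a probability measure on $[0,1]$. The following hold for all sufficiently small $\delta$, with $\kappa,C>0$ depending on $\zeta$ and, in part (2), on $q$.
\begin{enumerate}
\item If $\zeta$ has a bounded density in a neighborhood of the smallest point of its support, then
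\[
\sup_{\mu\in\cG(\zeta,\delta)}\Delta(\mu)\ge\frac{\kappa}{\log^4(1/\delta)} .
\]
\item If $\zeta$ has a density bounded away from $0$ and $\infty$ in a neighborhood of $q$, and $\zeta_1=\zeta[0,q]\le1/10$, then
\[
\kappa\,\delta^{8\zeta_1}\le\sup_{\mu\in\cG(\zeta,\delta)}T_\mu(q)\le C\,\delta^{\zeta_1/216}.
\]
\end{enumerate}
\end{thm}

At each level covered by part (2) there is therefore a power law, but its best exponent is of the order of the mass below that level. The constants $8$ and $216$ have not been optimized, and we do not know the best exponent in part (1).

\section{Applications to Spin Glasses}

\subsection{Full Replica Symmetry Breaking}
The hypothesis of Theorem \ref{thm:fixed}(1) is met by the order parameter of the best known mean field model.

\begin{exam}[SK model]
Let $\zeta_\beta$ be the Parisi measure of the Sherrington--Kirkpatrick model with no external field, at an inverse temperature $\beta$ above the critical one. Lopatto \cite[Theorem 1.1]{Lop26} proved that $\zeta_\beta$ has support $[0,q_\beta]$ with $q_\beta>0$, and consists of an atom at $q_\beta$ and a density that is smooth on the closed interval. Hence
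\[
\kappa_\beta L^{-4}\le\sup_{\mu\in\cG(\zeta_\beta,\delta)}\Delta(\mu)\le C\,(\log L)^2L^{-2}.
\]
In particular, for every $p>0$ there is a sequence $\mu_N$ whose overlap distribution is within $N^{-p}$ of $\zeta_\beta$, which satisfies every identity to within $N^{-p}$, and whose defect is at least of order $(\log N)^{-4}$.
\end{exam}

\begin{rem}
Our examples are abstract random measures, as in the general theorems of \cite{Jag17}. We do not claim that the Gibbs measures of a $p$-spin model converge this slowly. The examples show that a power law for $\Delta$ cannot be deduced from power laws for the identities and for the overlap distribution alone. Since \eqref{eq:GG} tests all bounded functions of any number of replicas, this conclusion also applies to weaker notions of error. The upper bounds, on the other hand, do use discontinuous test functions.
\end{rem}

\subsection{Organization of the Paper}
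Section \ref{sec:prelim} collects the results that we quote and outlines the arguments. The examples are constructed in Section \ref{sec:construct}, and the lower bounds are deduced in Section \ref{sec:lower}. Section \ref{sec:upper} proves the upper bounds on the defect. The clusters are built in Section \ref{sec:clust}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Exchangeable arrays and partitions}
A symmetric random array is \emph{weakly exchangeable} if its law is invariant under applying the same finite permutation to its rows and columns. We use three standard facts, and only for the lower bounds.

\begin{fact}[Dovbysh--Sudakov; see {\cite[Chapter 1]{PanBook}}]\label{fact:DS}
The off-diagonal part of an infinite, weakly exchangeable, positive semi-definite array with diagonal at most $1$ has the law of the overlaps of a random probability measure on the unit ball of $\ell_2$.
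\end{fact}

\begin{fact}[{\cite{BS98}, \cite[Chapter 2]{PanBook}}]\label{fact:U}
There is a weakly exchangeable array $U$ with entries in $[0,1]$ and $U_{ii}=1$ such that $U_{ij}\ge\min\{U_{ik},U_{jk}\}$ for all $i,j,k$, and such that $U$ satisfies the exact Ghirlanda--Guerra identities with $\zeta$ uniform on $[0,1]$.
\end{fact}

This is the overlap array of the continuous Ruelle cascade.

\begin{fact}[{\cite[Chapters 2--3]{Pit06}}]\label{fact:CRP}
Let $0<\theta<1$. Let $\Pi$ be the random partition of $\mathbb N$ in which, given its restriction $\Pi_n$ to $[n]$, the index $n+1$ joins a block $B$ with probability $(|B|-\theta)/n$ and otherwise starts a new block. Let $\xi_l\sim\mathrm{Beta}(1-\theta,l\theta)$ be independent and put $w_l=\xi_l\prod_{j<l}(1-\xi_j)$. Then $\sum_l w_l=1$, and $\Pi$ has the law of the partition into level sets of variables $X_1,X_2,\dots$ that are conditionally i.i.d.\ with law $(w_l)$.
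\end{fact}

\subsection{Outline of the Proofs}\label{sec:outline}
For any function $g$, the array $(g(U_{ij}))$ satisfies the identities exactly. If $g$ is not monotone, the array is in general neither ultrametric nor positive semi-definite. However, a non-monotonicity of size $1/M$ becomes visible to a quadratic form only when it involves about $M$ clusters. At level $\theta$ of the cascade, the mass outside the first $M$ clusters decays like $M^{1-1/\theta}$. When $\theta$ is small we can therefore remove this mass, and restore positivity, at almost no cost in the identities.

The upper bound follows the plan of Panchenko \cite{Pan13}, which is to duplicate the vertices of a bad triangle and compare barycenters. To match the examples, the duplication must be polynomially efficient, with an exponent linear in $\theta$. The main tool is Lemma \ref{lem:delete}, a finite-sample counterpart of a special case of the invariance principle in \cite{Pan13}. It allows us to delete every replica whose overlap with a given one lies outside a prescribed set. After this deletion, all duplicates of the given replica have the same neighbors, so we do not have to pay for matching their neighborhoods.

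\section{Rearranged Cascades}\label{sec:construct}
Fix $0<\theta<1$ and an integer $M\ge1$. In the notation of Fact \ref{fact:CRP}, let
\[
\tau=\E\sum_{l>M}w_l=\prod_{l=1}^M\frac{l\theta}{1+(l-1)\theta}.
\]

\subsection{Truncation}

\begin{lem}\label{lem:trunc}
There is a weakly exchangeable array $\tilde U$, with entries in $[0,1]$ and unit diagonal, that satisfies the ultrametric inequality of Fact \ref{fact:U} and has the following properties.
\begin{enumerate}
\item The equivalence relation $\tilde U_{ij}\ge\theta$ has at most $M$ classes.
\item $\dtv(\tilde U^n,U^n)\le n\tau$ for every $n$.
\item For every $n$, the error \eqref{eq:GG} of $\tilde U$ with respect to the uniform law is at most $3(M\tau)^{1/3}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Pi$ be the partition defined by $U_{ij}\ge\theta$. By the identities, given all of $U^n$, the index $n+1$ joins a block $B$ with probability $(|B|-\theta)/n$. Thus $\Pi$ is as in Fact \ref{fact:CRP}, and $\Pi_{n+1}$ is independent of $U^n$ given $\Pi_n$. Every partition $\pi$ of $[n]$ has positive probability, so we may let $K_\pi$ be the law of $U^n$ given $\Pi_n=\pi$. These laws commute with relabelling. By the conditional independence, they are also consistent under restriction from $[n+1]$ to $[n]$.

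Let $\tilde\Pi$ be the partition into level sets of $\min\{X_i,M\}$. By Kolmogorov's theorem there is a weakly exchangeable array $\tilde U$ such that $\tilde U^n$ has law $\sum_\pi\prob(\tilde\Pi_n=\pi)K_\pi$. It is ultrametric and satisfies (1). Property (2) holds because the truncation changes none of $X_1,\dots,X_n$ with probability at least $1-n\tau$.

For (3), let $p(\cdot|\pi)$ and $\tilde p(\cdot|\pi)$ be the rules by which $\Pi$ and $\tilde\Pi$ add the index $n+1$ to $\pi$. The law
\[
\sum_{\pi,\pi'}\prob(\tilde\Pi_n=\pi)\,p(\pi'|\pi)\,K_{\pi'}
\]
is that of $U^{n+1}$ reweighted by a function of $U^n$. It therefore satisfies the $n$-th identity exactly, and its restriction to $[n]$ is the law of $\tilde U^n$. Consequently the $n$-th error of $\tilde U$ is at most
\[
d_n=\E\,\dtv\big(\tilde p(\cdot|\tilde\Pi_n),p(\cdot|\tilde\Pi_n)\big).
\]
By the triangle inequality, $d_n\le\dtv(\tilde\Pi_{n+1},\Pi_{n+1})+\dtv(\tilde\Pi_n,\Pi_n)\le3n\tau$.

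For a second bound, compare both rules with the one that joins $B$ with probability $|B|/n$. Its distance from $p$ is at most $\min\{1,M/n\}\le\sqrt{M/n}$. To compare it with $\tilde p$, condition further on the $M$ truncated weights $\tilde w_l$ and on the first $n$ truncated variables, and let $n_l$ be the number of these equal to $l$. By convexity the mean distance is at most
\[
\E\sum_{l\le M}|\tilde w_l-n_l/n|\le\E\sum_{l\le M}\sqrt{\tilde w_l/n}\le\sqrt{M/n}.
\]
Hence $d_n\le2\sqrt{M/n}$. Together the two bounds give $d_n^3\le3n\tau\cdot4M/n=12M\tau$.
\end{proof}

\subsection{Rearranging the levels}
Let $\zeta$ be a probability measure on $[0,1]$ and let $Q:[0,1]\to[0,1]$ be its right-continuous quantile function. Write $Q(s)=\nu[0,s]$, where $\nu$ is a positive measure on $[0,1]$.

\begin{prop}\label{prop:construct}
Let $g:[0,1]\to[0,1]$ be a Borel function that has law $\zeta$ under Lebesgue measure. Suppose that for some $\theta'\le\theta$,
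\begin{equation}\label{eq:room}
g=Q\text{ on }[\theta',1]\qquad\text{and}\qquad M\sup|g-Q|\le\nu[\theta',\theta].
\end{equation}
Then $(g(\tilde U_{ij}))_{i\neq j}$ has the law of the overlaps of some $\mu\in\cG(\zeta,3(M\tau)^{1/3})$. Moreover, for every Borel set $F\subset[0,1]^2$,
\begin{equation}\label{eq:three}
\prob\big(R_{13}=R_{23},\ (R_{13},R_{12})\in F\big)\ge\frac12\,\mathrm{Leb}\{s<t:(g(s),g(t))\in F\}-3\tau .
\end{equation}
\end{prop}

\begin{proof}
Restrict to finitely many indices. The matrix $B_t=(\mathbf 1\{\tilde U_{ij}\ge t\})$ is the indicator of an equivalence relation, so it is positive semi-definite. We have
\[
(g(\tilde U_{ij}))=\int B_t\,\nu(dt)+H,\qquad H_{ij}=(g-Q)(\tilde U_{ij}).
\]
Fix $t\in[\theta',\theta]$. The relation $B_t$ has at most $M$ classes. The entry $H_{ij}$ vanishes when $i$ and $j$ are in the same class. Otherwise, by ultrametricity, it depends only on their classes. Given a real vector $x$, let $x_\alpha$ be the sum of its coordinates over the class $\alpha$. Then
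\[
|x^{T}Hx|\le\sup|g-Q|\Big(\sum_\alpha|x_\alpha|\Big)^2\le M\sup|g-Q|\;x^{T}B_tx .
\]
Averaging over $t$ and using \eqref{eq:room} gives $|x^THx|\le\int_{[\theta',\theta]}x^TB_tx\,\nu(dt)$. The array is thus positive semi-definite, and Fact \ref{fact:DS} provides $\mu$.

A test function of $g(\tilde U)$ is a test function of $\tilde U$, so the error bound follows from Lemma \ref{lem:trunc}(3). By the identity with $n=2$, the pair $(U_{13},U_{12})$ has density $1/2$ on $\{s<t\}$, and on that set $U_{23}=U_{13}$. Now \eqref{eq:three} follows from Lemma \ref{lem:trunc}(2).
\end{proof}

\section{The Lower Bounds}\label{sec:lower}
We apply Proposition \ref{prop:construct} three times. Note that if $\theta=1/k$ for an integer $k\geq2$, then
\[
\tau=\frac{M!\,(k-1)!}{(M+k-1)!}=\prod_{j=1}^{k-1}\frac{j}{M+j}.
\]

\subsection{Three overlap values}
\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main} and of Theorem \ref{thm:clust}(2)]
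Let
\[
k=\lceil8L/\log L\rceil,\qquad\theta=\theta'=1/k,\qquad M=\lceil k^{3/2}\rceil,\qquad\eps=1/(M+1).
\]
On the intervals $[0,\theta/2)$, $[\theta/2,\theta)$ and $[\theta,1]$, let $Q$ take the values $0,\eps,1$ and let $g$ take the values $\eps,0,1$. Since $\nu\{\theta\}=1-\eps=M\eps$, condition \eqref{eq:room} holds. Also $\tau\le k^{-(k-1)/2}$, so for small $\delta$,
\[
3(M\tau)^{1/3}\le k^{-k/7}\le\delta .
\]
We obtain $\mu\in\cG(\delta)$. Every block of $\tilde\Pi$ is infinite, so each replica has overlap $1$ with some other replica. Hence $\mu$ lives on the unit sphere. By \eqref{eq:three},
\begin{equation}\label{eq:bad}
\prob(R_{13}=R_{23}=\eps,\ R_{12}=0)\ge\frac1{8k^2}-3\tau\ge\frac1{9k^2}.
\end{equation}
Since $\eps>2k^{-2}$ for large $k$, we conclude that $\Delta(\mu)\ge1/(9k^2)$, which is of order $\lambda(\delta)$.

Now consider a $(k^{-2},b)$-clustering at level $\eps/2$. On the event in \eqref{eq:bad}, either $\sigma^3$ is separated from one of $\sigma^1,\sigma^2$, or these two share a cell. In both cases one of the three pairs is misclassified. Thus $b\ge1/(27k^2)$.
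\end{proof}

\subsection{A fixed overlap distribution}
\begin{proof}[Proof of Theorem \ref{thm:fixed}(1)]
If $\Lambda$ bounds the density, then $Q(t)-Q(s)\ge(t-s)/\Lambda$ for all sufficiently small $s<t$. Let $M=k=\lceil5L\rceil$, $\theta=1/k$ and $\theta'=\theta/2$. For small $\delta$ we have $\nu[\theta',\theta]\ge1/(2\Lambda k)$. We also have $\tau\le2^{1-k}$, and so $3(M\tau)^{1/3}\le\delta$.

Cut $[0,\theta']$ into $\ell=\lceil4\Lambda k^2\rceil$ intervals of equal length $h$. On at least half of them, $Q$ increases by at most $2/\ell\le1/(2\Lambda k^2)$. In the interior of each such interval, let $g$ be $Q$ composed with the reflection about the midpoint. Let $g=Q$ elsewhere. Then \eqref{eq:room} holds.

If $s$ lies in the first third and $t$ in the last third of a reflected interval, then $g(s)-g(t)\ge h/(3\Lambda)$. By \eqref{eq:three},
\[
\prob\Big(V\ge\frac h{3\Lambda}\Big)\ge\frac{\ell h^2}{36}-3\tau .
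\]
Since $h$ is of order $k^{-3}$ and $\ell h^2$ is of order $k^{-4}$, the claim follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:fixed}(2)]
The function $Q$ is bi-Lipschitz near $\zeta_1>0$, and $Q(\zeta_1)=q$. Let $\theta=1.05\,\zeta_1$, and fix $\theta'\in(\zeta_1,\theta)$ so close to $\zeta_1$ that $\nu[\theta',\theta]>0$. Obtain $g$ from $Q$ by reflecting the interval $(\zeta_1-h,\zeta_1+h)$, where $h=\kappa_0/M$. For a small enough constant $\kappa_0$, condition \eqref{eq:room} holds for every $M$.

If $s<\zeta_1<t$ lie in this interval, then $g(s)>q>g(t)$. Therefore $T_\mu(q)\ge h^2/2-3\tau$. Moreover,
\[
\tau=\frac{M!\,\Gamma(1/\theta)}{\Gamma(M+1/\theta)}\le CM^{1-1/\theta}=o(M^{-2}).
\]
We can thus arrange $3(M\tau)^{1/3}\le\delta$ with $M$ of order $\delta^{-3\theta/(1-2\theta)}$. This gives $T_\mu(q)\ge\kappa\delta^{6\theta/(1-2\theta)}$. Finally, $6\theta/(1-2\theta)\le8\zeta_1$ because $\zeta_1\le1/10$.
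\end{proof}

\section{The Upper Bounds}\label{sec:upper}
In this section $\mu\in\cG(\zeta,\delta)$ with $0<\delta<1$. Replicas carry arbitrary labels, and labels written as $v,x,y,z$ are distinct from the integers. By exchangeability, any replica may play the role of $\sigma^1$ in \eqref{eq:GG}.

\subsection{Deleting replicas}
Fix a label $v$, a finite set $A$ of other non-integer labels, and a Borel set $J$. For each finite $S\subset\mathbb N$, let $\cE(S)$ be an event determined by the overlaps between distinct members of $A\cup\{v\}\cup S$, through a rule that is invariant under relabelling $S$. Assume that $\cE(S)$ implies $R_{vi}\in J$ for all $i\in A\cup S$. Put
\[
S_N=\{i\in[N]:R_{vi}\in J\},\qquad p_k=\prob(\cE([k])).
\]

\begin{lem}\label{lem:delete}
For every $N\ge1$,
\[
\prob(\cE(S_N))\le\sum_{k=0}^N(N-k+1)^{-\zeta(J)}\,p_k+N^3\delta .
\]
\end{lem}

\begin{proof}
Let $F_{k,j}$ be the event that $|S_{k+j}|=k$ and $\cE(S_{k+j})$ holds, and let $p_{k,j}$ be its probability. Thus $p_{k,0}=p_k$. The event $F_{k,j+1}$ is invariant under permutations of $[k+j+1]$, so
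\[
\frac{j+1}{k+j+1}\,p_{k,j+1}=\prob\big(F_{k,j},\ R_{v,k+j+1}\notin J\big).
\]
The event $F_{k,j}$ involves $n=|A|+1+k+j$ replicas. On it, exactly $j$ of the overlaps of $v$ with the others lie outside $J$. By \eqref{eq:GG}, the right side is at most $p_{k,j}(j+1-\zeta(J))/n+\delta$. Since $n\ge k+j+1$, it follows that for $k+j<N$,
\[
p_{k,j+1}\le\Big(1-\frac{\zeta(J)}{j+1}\Big)p_{k,j}+N\delta .
\]
Iterating gives $p_{k,j}\le(j+1)^{-\zeta(J)}p_k+jN\delta$. Sum this over $k+j=N$.
\end{proof}

\subsection{Spread sets and shells}
Fix $\theta\in(0,1/2]$ and $c$ such that $\zeta[-1,c]\ge\theta$. Call a set of labels \emph{spread} if all overlaps between its distinct members are at most $c$. The barycenter $\bar\sigma_Y$ of a spread set $Y$ of size $m$ satisfies
\begin{equation}\label{eq:bary}
\|\bar\sigma_Y\|^2\le\frac1m+\Big(1-\frac1m\Big)c\le c+\frac2m .
\end{equation}
The first lemma says that a replica typically has a large spread set of duplicates.

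\begin{lem}\label{lem:spread}
Let $E(v)$ be an event determined by the overlaps between distinct members of $A\cup\{v\}$, which implies $R_{vi}\le c$ for all $i\in A$. Write $E(j)$ for the same event with $j$ in place of $v$. Outside an event of probability at most
\[
4m\theta^{-1}N^{-\theta/2}+N^3\delta,
\]
if $E(v)$ holds then there is a set $Y\subset[N]$ of size $m$ such that $Y\cup\{v\}$ is spread and $E(j)$ holds for all $j\in Y$.
\end{lem}

\begin{proof}
Take $J=[-1,c]$. Let $\cE(S)$ be the event that $E(v)$ holds, that $R_{vi}\le c$ for all $i\in S$, and that $S$ contains no spread set of $m$ labels satisfying $E$. We must bound $\prob(\cE(S_N))$.

Call a member of $\{v\}\cup[k]$ good if $\cE$ holds with that member in the role of $v$ and the other $k$ in the role of $S$. Good labels satisfy $E$ and form a spread set, so there cannot be $m+1$ of them. By exchangeability, $p_k\le m/(k+1)$.

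The sequences $(k+1)^{-1}$ and $(N-k+1)^{-\theta}$ are oppositely ordered. By Chebyshev's sum inequality,
\[
\sum_{k=0}^N\frac{(N-k+1)^{-\theta}}{k+1}\le\big(1+\log(N+1)\big)\frac{(N+1)^{-\theta}}{1-\theta}\le\frac4\theta\,N^{-\theta/2},
\]
where we used $1+\log u\le(2/\theta)u^{\theta/2}$ for $u\geq 1$. Now apply Lemma \ref{lem:delete}.
\end{proof}

For $\gamma\in(0,1]$, the \emph{$\gamma$-shell} of $v$ in a set of labels consists of those $i$ in the set with $R_{vi}\in[c-\gamma,c]$. Call a set $S$ \emph{$(\gamma,m)$-coherent} if
\[
(\sigma^i,\bar\sigma_Y)\ge c-3\sqrt\gamma\qquad\text{for every spread $Y\subset S$ of size $m$ and every $i\in S\setminus Y$.}
\]
This property depends only on the overlaps between distinct members of $S$.

\begin{lem}\label{lem:shell}
If $m\ge2/\gamma$, then the $\gamma$-shell of $v$ in $[N]$ is $(\gamma,m)$-coherent outside an event of probability at most $2m\theta^{-1}N^{-\theta}+3N^5\delta$.
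\end{lem}

\begin{proof}
We begin with a deterministic observation. Suppose that $S$ lies in the $\gamma$-shell of every member of a spread set $W$ of size $m$, disjoint from $S$. Then $S$ is coherent. Indeed, for $Y$ and $i$ as in the definition, \eqref{eq:bary} gives
\[
\|\bar\sigma_Y-\bar\sigma_W\|^2\le2(c+\gamma)-2(c-\gamma)=4\gamma,
\]
and so $(\sigma^i,\bar\sigma_Y)\ge(\sigma^i,\bar\sigma_W)-2\sqrt\gamma\ge c-3\sqrt\gamma$.

Take $A=\emptyset$ and $J=[c-\gamma,c]$. Let $\cE(S)$ be the event that $S$ lies in the $\gamma$-shell of $v$ and is not coherent. Then $p_0=0$. Fix $1\le k\le N$, and introduce $K=N^2$ new replicas $v_1,\dots,v_K$. Call $v_l$ good if $\cE([k])$ holds with $v_l$ in place of $v$, and $v_l$ has overlap at most $c$ with each of the other new replicas. By the observation, fewer than $m$ are good.

To bound from below the probability that $v_1$ is good, add $v_2,\dots,v_K$ one at a time. Suppose that $n$ replicas are present and that all overlaps of $v_1$ so far are at most $c$. By \eqref{eq:GG}, requiring the same of the next overlap multiplies the probability by at least $(n-1+\theta)/n$, up to an additive error $\delta$. By Bernoulli's inequality this factor is at least $((n-1)/n)^{1-\theta}$. Taking the product over $n=k+1,\dots,k+K-1$ yields
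\[
\frac mK\ge\prob(v_1\text{ is good})\ge p_k\Big(\frac k{2K}\Big)^{1-\theta}-K\delta .
\]
Hence $p_k\le2mk^{\theta-1}N^{-2\theta}+2N^4\delta$. Since $\sum_{k=1}^Nk^{\theta-1}\le N^\theta/\theta$, Lemma \ref{lem:delete} completes the proof.
\end{proof}

\subsection{Triangles above a quantile}

\begin{prop}\label{prop:upper}
Let $\theta\in(0,1/2]$ and $\eps\in(0,1]$, and let $c_0$ satisfy $\zeta[-1,c_0]\ge\theta$. Then, for an absolute constant $C$,
\[
\prob\big(V>2\eps,\ \max\{R_{13},R_{23}\}\ge c_0\big)\le C\,\eps^{-17}\,\theta^{-1}\,\delta^{\theta/12}.
\]
\end{prop}

\begin{proof}
Let
\[
\gamma_2=(\eps/3)^4,\qquad\gamma_1=(\gamma_2/6)^2,\qquad m=\lceil2/\gamma_1\rceil,\qquad N=\lceil\delta^{-1/6}\rceil .
\]
At the cost of a factor $2$ we may assume $R_{13}\le R_{23}$. Rename the three replicas $x,y,z$. The event is then covered by $O(\eps^{-9})$ events of the form
\[
E=\{R_{xy}\le a,\quad a+\eps\le R_{xz}\le c,\quad c-\gamma_1\le R_{yz}\le c\},
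\]
with $a\in\eps\mathbb Z$ and $c\in c_0+\gamma_1\mathbb N$. On $E$ all three overlaps are at most $c$, and $\zeta[-1,c]\ge\theta$.

Draw $N$ further replicas. Apply Lemma \ref{lem:spread} with $v=y$ and with $v=z$, and apply Lemma \ref{lem:shell} twice. Outside an event of probability
\[
O\big(m\theta^{-1}N^{-\theta/2}+N^5\delta\big)=O\big(\eps^{-8}\theta^{-1}\delta^{\theta/12}\big),
\]
the occurrence of $E$ implies all of the following.
\begin{enumerate}
\item There is a spread $Y\subset[N]$ of size $m$ in the $\gamma_1$-shell of $z$, with $R_{xi}\le a$ for $i\in Y$.
\item There is a $Z\subset[N]$ of size $2m$ in the $\gamma_1$-shell of $y$, with $Z\cup\{z\}$ spread and $R_{xj}\ge a+\eps$ for $j\in Z$.
\item The $\gamma_1$-shell of $y$ in $[N]\cup\{z\}$ is $(\gamma_1,2m)$-coherent.
\item The $\gamma_2$-shell of $z$ in $[N]$ is $(\gamma_2,m)$-coherent.
\end{enumerate}
It remains to show that these are incompatible with $E$.

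On $E$, the label $z$ belongs to the shell in (3). The numbers $c-R_{zj}$, for $j\in Z$, therefore have average at most $3\sqrt{\gamma_1}=\gamma_2/2$. They are non-negative by (2), so at least $m$ of them are at most $\gamma_2$. This gives a spread set $Z'\subset Z$ of size $m$ in the $\gamma_2$-shell of $z$.

The set $Y$ lies in the same shell, and the overlaps with $x$ show that it is disjoint from $Z'$. By (4), $(\bar\sigma_Y,\bar\sigma_{Z'})\ge c-3\sqrt{\gamma_2}$. With \eqref{eq:bary}, this gives
\[
\|\bar\sigma_{Z'}-\bar\sigma_Y\|^2\le2\gamma_2+6\sqrt{\gamma_2}\le\frac89\,\eps^2 .
\]
But $(\sigma^x,\bar\sigma_{Z'}-\bar\sigma_Y)\ge\eps$ and $\|\sigma^x\|\le1$, a contradiction.
\end{proof}

\subsection{Completing the proofs of Theorems \ref{thm:main} and \ref{thm:fixed}}\label{sec:finish}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $\theta=1800(\log L)/L$, and let $c_0$ be the least number with $\zeta[-1,c_0]\ge\theta$. Then $\zeta[-1,c_0)\le\theta$ and $\delta^{\theta/12}=L^{-150}$. For small $\delta$, Proposition \ref{prop:upper} gives
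\begin{equation}\label{eq:high}
\prob\big(V>L^{-8},\ \max\{R_{13},R_{23}\}\ge c_0\big)\le CL^{136+1-150}\le L^{-6}.
\end{equation}
If instead $V>0$ and the maximum is below $c_0$, then $R_{12}$ and $R_{13}$ are distinct points of $[-1,c_0)$. By \eqref{eq:GG} with $n=1$ and $n=2$, this has probability at most $(\theta+\delta)\theta/2+\delta$. For small $\delta$ we conclude that
\begin{equation}\label{eq:all}
\prob(V>L^{-8})\le\theta^2 .
\end{equation}
As $L^{-8}\le\theta^2$, it follows that $\Delta(\mu)\le\theta^2=1800^2\lambda(\delta)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:fixed}(2)]
On the event that defines $T_\mu(q)$, either $V>2\eps$ or $R_{12}\in[q-2\eps,q)$. Apply Proposition \ref{prop:upper} with $c_0=q$ and $\theta=\zeta_1$. For small $\eps$,
\[
T_\mu(q)\le C\big(\eps^{-17}\delta^{\zeta_1/12}+\eps\big)+\delta .
\]
Take $\eps=\delta^{\zeta_1/216}$.
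\end{proof}

\section{Construction of the Clusters}\label{sec:clust}

\subsection{Proof of Theorem \ref{thm:clust}(1)}
As in \cite{Jag17}, we build the clusters from balls around sampled points. We assign points to balls by a variant of the pivot rule of \cite{ACN08}. Keep $\theta$ and $c_0$ from the proof of \eqref{eq:all}, and let $\delta$ be small.

First consider a single level $q$. We have
\[
\int\prob\big(R_{12}<t\le\min\{R_{13},R_{23}\},\ V\le L^{-8}\big)\,dt\le L^{-8},
\]
so the integrand is at most $L^{-6}$ for some $t\in[q-\theta^2,q]$. Call two points \emph{adjacent} if their overlap is at least $t$. Three replicas contain exactly one non-adjacent pair with probability $3T_\mu(t)$. Say that a partition \emph{errs} on a pair if it separates adjacent points or joins non-adjacent ones. We claim that some finite partition errs on $(\sigma^1,\sigma^2)$ with probability at most $10\theta^2$.

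\emph{Case 1: $t>c_0$.} By \eqref{eq:high}, $T_\mu(t)\le2L^{-6}$. Draw $n=\lceil L^3\rceil$ pivots from $\mu$, and assign each point to the first pivot adjacent to it. For the moment, leave the unassigned points as singletons.

Suppose that the partition errs on $(\sigma^1,\sigma^2)$. If some pivot is adjacent to either point, then the first such pivot forms with them a triple with exactly one non-adjacent pair. This has probability at most $3nT_\mu(t)$. Otherwise both points are unassigned. They must then be adjacent, since a point of the unit sphere is adjacent to itself. This has probability at most $\E\,w(1-w)^n\le1/n$, where $w$ is the mass of the set of points adjacent to $\sigma^1$.

To make the partition finite, fix a refining sequence of finite Borel partitions of the ball that separates points, and divide the unassigned set according to one of its members. By dominated convergence, a late enough member adds an error of at most $L^{-3}$. The total is $O(L^{-3})$, which is less than $\theta^2$.

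\emph{Case 2: $t\le c_0$.} By \eqref{eq:all}, $T_\mu(t)\le2\theta^2$. Draw one pivot and use two cells, the points adjacent to it and the rest. Let $\pi_j$ be the probability that three replicas contain exactly $j$ non-adjacent pairs. The partition errs with probability at most $\pi_1+\pi_3$, and $\pi_1=3T_\mu(t)$.

Put $u=\prob(R_{12}<t)$ and $s=\prob(R_{12}<t,R_{13}<t)$. Counting gives $3u=\pi_1+2\pi_2+3\pi_3$ and $3s=\pi_2+3\pi_3$. By \eqref{eq:GG}, $u\le\theta+\delta$ and $s\le u(1+\theta)/2+\delta$. Therefore
\[
\pi_3=2s-u+T_\mu(t)\le\theta^2+3\delta+T_\mu(t),
\]
and $\pi_1+\pi_3\le10\theta^2$. This proves the claim.

Given levels $q_1<\dots<q_r$, construct such a partition for each, and let $\cP_k$ be the common refinement of the first $k$. If a pair shares a cell of $\cP_k$ and has overlap below $q_k-\theta^2$, then the $k$-th partition errs on it. If a pair is separated by $\cP_k$ and has overlap above $q_k+\theta^2$, then one of the first $k$ partitions errs on it. We have thus obtained a $(\theta^2,10r\theta^2)$-clustering. \qed

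\begin{thebibliography}{99}

\bibitem{ACN08}
N.~Ailon, M.~Charikar, and A.~Newman.
Aggregating inconsistent information: ranking and clustering.
\emph{J. ACM}, 55(5), Article 23, 2008.

\bibitem{BS98}
E.~Bolthausen and A.-S. Sznitman.
On Ruelle's probability cascades and an abstract cavity method.
\emph{Comm. Math. Phys.}, 197:247--276, 1998.

\bibitem{CS21}
S.~Chatterjee and L.~Sloman.
Average Gromov hyperbolicity and the Parisi ansatz.
\emph{Adv. Math.}, 376:107417, 2021.

\bibitem{GG98}
S.~Ghirlanda and F.~Guerra.
General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity.
\emph{J. Phys. A}, 31:9149--9155, 1998.

\bibitem{Jag17}
A.~Jagannath.
Approximate ultrametricity for random measures and applications to spin glasses.
\emph{Comm. Pure Appl. Math.}, 70:611--664, 2017. Section numbers refer to arXiv:1412.7076.

\bibitem{Lop26}
P.~Lopatto.
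Full replica symmetry breaking in the Sherrington--Kirkpatrick model.
arXiv:2607.11756, 2026.

\bibitem{Mez84}
M.~M\'ezard, G.~Parisi, N.~Sourlas, G.~Toulouse, and M.~Virasoro.
Replica symmetry breaking and the nature of the spin glass phase.
\emph{J. Physique}, 45:843--854, 1984.

\bibitem{Pan13}
D.~Panchenko.
The Parisi ultrametricity conjecture.
\emph{Ann. of Math. (2)}, 177:383--393, 2013.

\bibitem{PanBook}
D.~Panchenko.
\emph{The Sherrington--Kirkpatrick Model}.
Springer, 2013.

\bibitem{Pit06}
J.~Pitman.
\emph{Combinatorial Stochastic Processes}.
Lecture Notes in Mathematics 1875. Springer, 2006.

\bibitem{Tal10}
M.~Talagrand.
Construction of pure states in mean field models for spin glasses.
\emph{Probab. Theory Related Fields}, 148:601--643, 2010.

\bibitem{Yim26}
J.-H. Yim.
A square-root tree-likeness bound from average hyperbolicity.
arXiv:2609.18023, 2026.

\end{thebibliography}
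\end{document}
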